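\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}

\newcommand{\tran}{\mathsf{T}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\hs}{\mathrm{hs}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Feasibility with correlated Gaussian rows]{Feasibility in a large Lotka-Volterra system with correlated Gaussian rows: how far the threshold can move}
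\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Lotka-Volterra system
$$
\dot x_k=x_k\big(1-x_k+(B\x)_k\big)\,,\quad 1\le k\le n\,,\qquad B=\frac{A}{\alpha\sqrt n}+\frac\mu n\one\one^\tran\,,\quad \mu<1\,,
$$
where the entries of $A$ are jointly Gaussian and each row of $A$ is a standard Gaussian vector. Clenet, El Ferchichi and Najim proved that correlations between $A_{ij}$ and $A_{ji}$ do not move the threshold $\alpha=\sqrt{2\log n}$ above which a positive (feasible) equilibrium exists with high probability. We determine how far this extends to general correlations between rows. The answer involves the spectral norm $\kappa$ and the largest absolute row sum $\gamma$ of the covariance matrix of the entries.

Correlations can raise the threshold. For $\gamma=n^{o(1)}$, its worst value is asymptotic to the root $\alpha>\sqrt\gamma$ of
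$$
\frac{\sqrt{2\log n}}{\alpha}+\frac{\gamma}{\alpha^2-\gamma}=1\,.
$$
On the scale $\alpha\asymp\sqrt{\log n}$, all models share the threshold $\sqrt{2\log n}$ if and only if $\gamma=o(\log n)$.

Correlations can also lower the threshold, or remove it. Let $\kappa\sim c\log^2n$. If $c<1/4$, the smallest value above which a model can remain feasible is asymptotic to $\frac12\big(1+\sqrt{1-2\sqrt c}\big)\sqrt{2\log n}$. If $c>1/4$, we construct a model, in which all correlations between distinct entries tend to zero, that is feasible for every $\alpha$ above any fixed positive constant. For $\log^2n\ll\kappa\le n^{o(1)}$, the equilibrium of this model is also locally stable at every fixed $\alpha>0$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Lotka-Volterra systems and feasible equilibria}
In a Lotka-Volterra (LV) system with unit growth rates, the abundances of $n$ species evolve according to
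\begin{equation}\label{eq:LV}
\frac{dx_k}{dt}=x_k\Big(1-x_k+\sum_{l\in[n]}B_{kl}x_l\Big)\,,\qquad k\in[n]=\{1,\dots,n\}\,.
\end{equation}
All the species can coexist at rest exactly when the linear equation
\begin{equation}\label{eq:linear}
\hat{\x}=\one+B\hat{\x}
\end{equation}
has a solution with positive components. The system is then called \emph{feasible}. We take
\begin{equation}\label{eq:model}
B_n=\frac{A_n}{\alpha_n\sqrt n}+\frac{\mu}{n}\one\one^\tran\,,
\end{equation}
where $A_n$ is random, $\alpha_n>0$ is deterministic and $\mu<1$ is fixed throughout.

For independent interactions, Dougoud et al.\ \cite{dougoud} pointed out that feasibility is lost at fixed $\alpha$. Bizeul and Najim \cite{bizeul} located the phase transition at
$$
\alpha_n^*=\sqrt{2\log n}\,.
$$
Sparse and block-structured matrices with independent entries are treated in \cite{akjouj,block}. Clenet, El Ferchichi and Najim \cite[Theorem 2.1]{CEN} allowed the independent pairs $(A_{ij},A_{ji})$ to have an arbitrary profile of covariances $\rho_{ij}\in[-1,1]$, and found the same threshold. The explanation in \cite{bizeul,CEN} is that, for $\mu=0$,
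\begin{equation}\label{eq:first-order}
\hat x_k\approx1+\frac{Z_k}{\alpha}\,,\qquad Z_k=\frac1{\sqrt n}\sum_lA_{kl}\,,
\end{equation}
and that the $Z_k$ are too weakly correlated for their minimum to depart from $-\alpha_n^*$.

The purpose of this article is to find how much correlation the threshold withstands, and where it goes when there is more.

\subsection*{Models with correlated rows}
By a \emph{model} we mean a sequence $(A_n)$ of $n\times n$ matrices with jointly Gaussian entries such that \emph{each row of $A_n$ has law $\mathcal N(0,I_n)$}. Different rows may be correlated in any way. The condition on the rows keeps each $Z_k$ standard Gaussian. It excludes trivial ways of changing the threshold, such as forcing the rows to sum to zero.

Let $\Sigma_n$ be the $n^2\times n^2$ covariance matrix of the entries. We measure dependence by
$$
\kappa(A_n)=\|\Sigma_n\|\qquad\text{and}\qquad\gamma(A_n)=\max_{i,j}\sum_{k,l}|\cov(A_{ij},A_{kl})|\,.
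$$
One always has $1\le\kappa\le\gamma$. The models of \cite{CEN} satisfy $\kappa=\gamma=1+\max|\rho_{ij}|\le2$.

Correlations beyond reciprocal pairs are known to arise among the survivors of an LV system \cite{baron}. Castedo et al.\ \cite{castedo} used dynamical mean-field theory to study correlations of order $1/n$ between entries sharing one index, at fixed $\alpha$. They described the feedback loops created by correlating a row with the corresponding column; both our constructions rely on loops of a similar kind. The effect of reciprocal correlations on feasibility at finite $n$ is studied in \cite{liu,jacquod}. We know of no earlier theorem on the feasibility threshold for correlations more general than those of \cite{CEN}.

\subsection*{Presentation of the main results}
We prove two bounds valid for all models, and match each of them by an example.

\subsubsection*{How much correlations can help.}
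Suppose that $\alpha\to\infty$ and $\alpha\ge(1+\varepsilon)\kappa^{1/4}$. Then no model is feasible if $\alpha+\sqrt\kappa/\alpha\le(1-\varepsilon)\alpha_n^*$, see Theorem \ref{th:no-feasibility}. For $1\ll\kappa\le n^{o(1)}$, the \emph{feedback model} of Theorem \ref{th:feedback} is feasible if $\alpha\to\infty$ and $\alpha+\sqrt\kappa/\alpha\ge(1+\varepsilon)\alpha_n^*$. The minimum of $\alpha+\sqrt\kappa/\alpha$ over $\alpha$ is $2\kappa^{1/4}$, which leads to the critical value
$$
\kappa\sim\tfrac14\log^2n\,.
$$
Below this value, every model has an infeasible phase. Above it, the feedback model has none among the $\alpha$ bounded away from zero. Yet its row sums have the same extreme value law as independent variables, so that \eqref{eq:first-order} gives the wrong answer.

\subsubsection*{How much correlations can harm.}
For $\gamma=n^{o(1)}$, Theorem \ref{th:feasibility} gives the asymptotically smallest $\alpha$ that guarantees feasibility for all models. It is equivalent to $\alpha_n^*$ exactly when $\gamma=o(\log n)$, and to $\sqrt{2\gamma}$ when $\gamma\gg\log n$. The extremal \emph{cascade model} has $\kappa=2$. Hence a bound on $\kappa$ alone does not preserve the threshold.

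\subsubsection*{Method.}
The proofs in \cite{bizeul,CEN} expand the resolvent of a matrix whose norm tends to zero. Here the norm of $A/(\alpha\sqrt n)$ need not be small, or even bounded. We compare the solution of \eqref{eq:linear} directly with a Gaussian vector of the same mean and covariance. We then bound its total variance from below by testing the equation against a suitable cubic polynomial in $A$ (Proposition \ref{prop:variance}).

\subsection*{Organisation of the article}
The results are stated in Section \ref{sec:results}, and Section \ref{sec:prelim} collects the common tools. The three theorems are proved in Sections \ref{sec:no-feasibility}, \ref{sec:feedback} and \ref{sec:feasibility}. Two technical lemmas are proved in Appendix \ref{app}.

\subsection*{Notations}
We often drop the index $n$. The Euclidean and spectral norms are written $\|\cdot\|$, and the $\ell^p$ norms $\|\cdot\|_p$. For a matrix $X$, we write $\|X\|_F$ for the Frobenius norm, $\|X\|_{\hs}=\|X\|_F/\sqrt n$ and $\|X\|_{\max}=\max|X_{ij}|$. The canonical basis is $(\e_k)$, the entrywise product is $\circ$, and $\langle\x\rangle=\frac1n\sum_kx_k$. A quantity is \emph{negligible} if it is $\OO(n^{-D})$ for every $D$. An event is \emph{overwhelming} if its complement has negligible probability, and holds \emph{w.h.p.}\ if its probability tends to one. Inequalities between sequences are only required for $n$ large. Constants $C$ do not depend on $n$ and may change from line to line.

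\section{Main results: lowering, removing and raising the threshold}\label{sec:results}

Let $\F_n(\alpha)$ be the event that \eqref{eq:linear} has a positive solution. Set
$$
W=\frac{A}{\sqrt n}\,,\qquad Q=\Big(I-\frac W\alpha\Big)^{-1}.
$$
For each $\alpha$, the matrix $Q$ exists almost surely, because $\det(I-W/\alpha)$ is a polynomial in the underlying Gaussian variables that equals one at the origin. Below, $\varepsilon\in(0,1)$ is fixed and $\kappa_n,\gamma_n\ge1$ are deterministic.

\subsection{No feasibility for any model}

\begin{theo}[Obstruction to feasibility]\label{th:no-feasibility}
Consider a model with $\kappa(A_n)\le\kappa_n$.
\begin{enumerate}
\item If $\alpha_n\to\infty$, $\alpha_n\ge(1+\varepsilon)\kappa_n^{1/4}$ and
$$
\alpha_n+\frac{\sqrt{\kappa_n}}{\alpha_n}\le(1-\varepsilon)\alpha_n^*\,,
$$
then $\PP(\F_n(\alpha_n))\to0$.
\item If $\inf_n\alpha_n>0$ and
\begin{equation}\label{eq:Lambda}
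\Lambda_n:=\alpha_n+\frac{\sqrt{\kappa_n}}{\alpha_n}+\frac{10\sqrt{\kappa_n}}{\alpha_n^2}\le(1-\varepsilon)\alpha_n^*\,,
\end{equation}
then $\PP\big(\F_n(\alpha_n)\cap\{\|Q\|\le K_n\}\big)\to0$ for every sequence $K_n=n^{o(1)}$.
\end{enumerate}
\end{theo}

The proof is given in Section \ref{sec:no-feasibility}.

\subsection{A model without phase transition}

\begin{theo}[The feedback model]\label{th:feedback}
Let $\kappa_n\to\infty$ with $\kappa_n=n^{o(1)}$. There is a model with $\kappa(A_n)\le\kappa_n$ and
$$
\max_{(i,j)\ne(k,l)}|\cov(A_{ij},A_{kl})|\xrightarrow[n\to\infty]{}0
$$
that has the following properties.
\begin{enumerate}
\item (feasibility) Fix $\alpha_0>0$. W.h.p., $\F_n(\alpha)$ holds simultaneously for all $\alpha\ge\alpha_0$ such that
\begin{equation}\label{eq:feedback-condition}
\frac{\alpha^2+\sqrt{\kappa_n}}{\sqrt{1+\alpha^2}}\ge(1+\varepsilon)\alpha_n^*\,.
\end{equation}
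Moreover, w.h.p.\ $\|Q\|\le C\alpha$ for all $\alpha\ge\alpha_0$, where $C$ depends only on $\alpha_0$.
\item (stability) If $\kappa_n/\log^2n\to\infty$ and $\alpha>0$ is fixed, then w.h.p.\ the system \eqref{eq:LV} has a unique positive equilibrium, and this equilibrium is locally asymptotically stable.
\end{enumerate}
\end{theo}

The model is constructed and analysed in Section \ref{sec:feedback}. When $\alpha\to\infty$, the left-hand side of \eqref{eq:feedback-condition} is equivalent to $\alpha+\sqrt{\kappa_n}/\alpha$, so the two theorems match.

\begin{cor}[The critical constant $1/4$]\label{cor:quarter}
Let $\kappa_n\sim c\log^2n$ with $c>0$.
\begin{enumerate}
\item Let $c<1/4$ and $t_c=\frac12\big(1+\sqrt{1-2\sqrt c}\big)$. For $t\in[1/2,t_c)$, every model with $\kappa(A_n)\le\kappa_n$ satisfies $\PP(\F_n(t\alpha_n^*))\to0$. For $t>t_c$, the feedback model is w.h.p.\ feasible for all $\alpha\ge t\alpha_n^*$.
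\item Let $c>1/4$ and $\alpha_0>0$. The feedback model is w.h.p.\ feasible for all $\alpha\ge\alpha_0$.
\end{enumerate}
\end{cor}

\begin{proof}
For $\alpha=t\alpha^*$, the ratio $(\alpha+\sqrt\kappa/\alpha)/\alpha^*$ tends to $t+\sqrt c/(2t)$. If $c<1/4$, this function is smaller than one on $[1/2,t_c)$, and is larger than one and increasing on $(t_c,\infty)$. Also $\alpha^4/\kappa\to4t^4/c>1$ for $t\ge1/2$. This gives (1). For (2), the left-hand side of \eqref{eq:feedback-condition} is at least $2(\sqrt\kappa-1)^{1/2}\sim(4c)^{1/4}\alpha^*$ for every $\alpha$.
\end{proof}

\begin{remark}[Feasibility is not monotone]
If $0<c<1/4$, the feedback model is w.h.p.\ feasible at fixed $\alpha$, infeasible at $\alpha_n^*/2$, and feasible again at $\alpha_n^*$.
\end{remark}

\begin{remark}[Fixed $\alpha$]
At fixed $\alpha$, the feedback model is w.h.p.\ feasible, with $\|Q\|$ bounded, as soon as $\kappa_n\ge(2+\varepsilon)(1+\alpha^2)\log n$. By Theorem \ref{th:no-feasibility}(2), no model with $\kappa=o(\log n)$ has these two properties. We do not know whether the restriction on $\|Q\|$ can be removed from that statement. No such restriction appears in Corollary \ref{cor:quarter} or in the results below.
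\end{remark}

\subsection{Feasibility for every model}
Let $\alpha_n^+$ be the unique solution in $(\sqrt{\gamma_n},\infty)$ of
\begin{equation}\label{eq:alpha-plus}
\frac{\alpha_n^*}{\alpha}+\frac{\gamma_n}{\alpha^2-\gamma_n}=1\,.
\end{equation}
It is larger than both $\alpha_n^*$ and $\sqrt{2\gamma_n}$.

\begin{theo}[The worst threshold]\label{th:feasibility}
Let $\gamma_n=n^{o(1)}$.
\begin{enumerate}
\item If $\alpha_n\ge(1+\varepsilon)\alpha_n^+$, then $\PP(\F_n(\alpha_n))\to1$ for every model with $\gamma(A_n)\le\gamma_n$.
\item If $\gamma_n\to\infty$, there is a model with $\gamma(A_n)\le\gamma_n$ and $\kappa(A_n)\le2$ such that $\PP(\F_n(\alpha_n))\to0$ whenever $\alpha_n\to\infty$ and $\alpha_n\le(1-\varepsilon)\alpha_n^+$.
\end{enumerate}
\end{theo}

The proof is given in Section \ref{sec:feasibility}. When $\gamma_n$ is bounded, $\alpha_n^+\sim\alpha_n^*$, and Theorems \ref{th:no-feasibility}(1) and \ref{th:feasibility}(1) contain the phase transition of \cite[Theorem 2.1]{CEN} for $\mu<1$. The next statement gives the exact range of $\gamma$ to which that transition extends.

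\begin{cor}[Range of universality]\label{cor:universal}
The following are equivalent:
\begin{enumerate}
\item $\gamma_n=o(\log n)$;
\item for every model with $\gamma(A_n)\le\gamma_n$, the probability $\PP(\F_n(t\alpha_n^*))$ tends to $0$ for all $t\in(0,1)$ and to $1$ for all $t>1$.
\end{enumerate}
\end{cor}

\begin{proof}
Under (1), we have $\alpha_n^+\sim\alpha_n^*$ and $\kappa(A_n)=o(\log n)$, so Theorems \ref{th:no-feasibility}(1) and \ref{th:feasibility}(1) apply. If (1) fails, then $\gamma_n\ge c\log n$ along a subsequence, for some $c>0$. With $c\log n$ in place of $\gamma_n$, the ratio $\alpha_n^+/\alpha_n^*$ is a constant larger than one. Use the model of Theorem \ref{th:feasibility}(2) along the subsequence, and independent entries elsewhere.
\end{proof}

\section{Preliminary results}\label{sec:prelim}

From now on, $\kappa$ and $\gamma$ are upper bounds for $\kappa(A)$ and $\gamma(A)$. We use freely Gaussian concentration, the Gaussian Poincar\'e inequality, Slepian's lemma and the usual bounds on singular values of Gaussian matrices \cite{BLM,vershynin}.

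\subsection{Reduction to the centered case}
Let $\x=Q\one$. A vector $\hat{\x}$ solves \eqref{eq:linear} if and only if $\hat{\x}=(1+\mu\langle\hat{\x}\rangle)\x$. This has two consequences.
\begin{itemize}
\item[(R1)] If $\x$ has a positive component and a negative component, the system is not feasible.
\item[(R2)] If $\x>0$ and $\mu\langle\x\rangle<1$, then $\x/(1-\mu\langle\x\rangle)$ is the unique solution of \eqref{eq:linear}, and it is positive.
\end{itemize}

\subsection{Covariance estimates}
Write $W=\sum_sg_sH_s$, where $g=(g_s)$ is a standard Gaussian vector in $\mathbb R^{n^2}$ and the matrices $H_s$ are deterministic. The assumption on the rows gives
\begin{equation}\label{eq:rows}
\Cov(W^\tran\e_k)=\frac In\,,\qquad\E W^\tran W=\sum_sH_s^\tran H_s=I\,.
\end{equation}
By the definition of $\kappa$, for deterministic $h$ and $M$,
\begin{equation}\label{eq:kappa}
\Big\|\sum_sh_sH_s\Big\|_F^2\le\frac\kappa n\|h\|^2\,,\qquad\E\big(\tr W^\tran M\big)^2\le\frac\kappa n\|M\|_F^2\,.
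\end{equation}
In particular, for deterministic $\vv$,
\begin{equation}\label{eq:cov}
\Cov(W\vv)\preceq\frac\kappa n\|\vv\|^2I\,,\qquad\Cov(W^\tran\vv)\preceq\frac\kappa n\|\vv\|^2I\,.
\end{equation}
Define $\eta(X)=\sum_sH_sXH_s$ and $T=\eta(I)=\E W^2$. In coordinates,
\begin{equation}\label{eq:eta}
(\eta(X)\vv)_k=\frac1n\sum_{j,i,l}\cov(A_{kj},A_{il})\,X_{ji}\,v_l\,.
\end{equation}

\begin{lemma}\label{lem:eta}
For every matrix $X$ and every vector $\vv$,
\begin{gather*}
\|\eta(X)^\tran\e_k\|\le\|X\|_{\hs}\,,\qquad\|\eta(X)\|_{\hs}\le\|X\|_{\hs}\,,\qquad\|\eta(X)\|\le\sqrt\kappa\,\|X\|_{\hs}\,,\\
\|\eta(X)\vv\|_\infty\le\gamma\,\|X\|_{\max}\|\vv\|_\infty\,.
\end{gather*}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{eq:rows},
$$
\bs a^\tran\eta(X)\vv=\E\langle X^\tran W^\tran\bs a,W\vv\rangle\le\big(\tr X^\tran\Cov(W^\tran\bs a)X\big)^{1/2}\|\vv\|\,.
$$
Taking $\bs a=\e_k$ gives the first bound, which implies the second. The third follows from \eqref{eq:cov}, and the last from \eqref{eq:eta}.
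\end{proof}

We also need Wick products \cite[Chapter 3]{janson}. Those of positive degree are centered, and
\begin{gather}
g_s\,\wick{g_{s_1}\cdots g_{s_j}}\ =\ \wick{g_sg_{s_1}\cdots g_{s_j}}+\sum_{i=1}^j\delta_{ss_i}\,\wick{\textstyle\prod_{l\ne i}g_{s_l}}\ ,\label{eq:wick-product}\\
\E\Big\|\sum_{s_1,\dots,s_j}\bs a_{s_1\dots s_j}\,\wick{g_{s_1}\cdots g_{s_j}}\Big\|^2\le j!\sum_{s_1,\dots,s_j}\|\bs a_{s_1\dots s_j}\|^2.\label{eq:wick-norm}
\end{gather}
The last sum is the second moment of the \emph{decoupled} expression, in which the $j$ factors come from $j$ independent copies of $g$. We write $W_1,W_2,\dots$ for independent copies of $W$.

\subsection{Random Matrix Theory}
Let $(\ell_s)$ be the creation operators on the full Fock space. They satisfy $\ell_s^*\ell_t=\delta_{st}$, and the operators $\ell_s+\ell_s^*$ form a free semicircular family.

\begin{theo}[Bandeira, Boedihardjo and van Handel {\cite[Theorem 2.1]{BBvH}}]\label{th:BBvH}
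Let $X=X_0+\sum_sg_sX_s$, with deterministic Hermitian $D\times D$ coefficients, and let $X_{\rm free}=X_0\otimes1+\sum_sX_s\otimes(\ell_s+\ell_s^*)$. Let $\sigma^2=\|\sum_sX_s^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within
$$
C\big(\sqrt{v\sigma}\,(\log D)^{3/4}+vt\big)
$$
of the spectrum of $X_{\rm free}$. The constant $C$ is universal.
\end{theo}

The norm of $W$ can be of order $\sqrt\kappa$. The next lemma shows that the relevant scale for $Q$ is only $\kappa^{1/4}$. The factorization in its proof is in the spirit of Lehner \cite{lehner}.

\begin{lemma}\label{lem:resolvent}
Assume that $\kappa=n^{o(1)}$, $\alpha\to\infty$ and $\alpha\ge(1+\varepsilon)\kappa^{1/4}$. Then the event $\{\|Q\|<C_\varepsilon(1+\sqrt\kappa/\alpha)\}$ is overwhelming, for some constant $C_\varepsilon$.
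\end{lemma}

\begin{proof}
Let $\|G\|_{\hs}\le1+\varepsilon$. By Lemma \ref{lem:eta}, $\|\eta(G)\|/\alpha^2\le1/(1+\varepsilon)$. Hence $G'=(I-\eta(G)/\alpha^2)^{-1}$ exists and $\|G'\|\le2/\varepsilon$. Since $G'=I+G'\eta(G)/\alpha^2$, we have, for $n$ large,
$$
\|G'\|_{\hs}\le1+\frac4{\varepsilon\alpha^2}\le1+\varepsilon\,.
$$
Brouwer's theorem thus provides a matrix $G$ with $G^{-1}+\eta(G)/\alpha^2=I$ and $\|G\|\le2/\varepsilon$.

Let $\mathcal L=\sum_sH_s\otimes\ell_s$ and $\mathcal L'=\sum_sH_s\otimes\ell_s^*$, and identify $G$ with $G\otimes1$. Then $\mathcal L'G\mathcal L=\eta(G)$, so
\begin{equation}\label{eq:factor}
I-\frac{\mathcal L+\mathcal L'}{\alpha}=\Big(I-\frac{\mathcal L'G}\alpha\Big)\,G^{-1}\Big(I-\frac{G\mathcal L}\alpha\Big)\,.
\end{equation}
By \eqref{eq:rows}, $\|\mathcal L\|=1$. Next, $\|(\mathcal L'G)^j\|^2=\|\Phi^j(I)\|$, where $\Phi(X)=\sum_sH_sGXG^\tran H_s^\tran$. For $X\succeq0$, \eqref{eq:rows} and \eqref{eq:cov} give
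$$
\tr\Phi(X)\le\|G\|^2\tr X\,,\qquad\|\Phi(X)\|\le\frac\kappa n\|G\|^2\tr X\,.
$$
Therefore $\|(\mathcal L'G)^j\|\le\sqrt\kappa\,\|G\|^j$ for $j\ge1$. Once $\alpha\ge4/\varepsilon$, the outer factors of \eqref{eq:factor} can be inverted by Neumann series. The inverse of \eqref{eq:factor} then has norm at most
$$
K=\frac4\varepsilon\Big(1+\frac{4\sqrt\kappa}{\varepsilon\alpha}\Big)=n^{o(1)}.
$$
Apply Theorem \ref{th:BBvH}, with $t=n^{1/4}$, to
\begin{equation}\label{eq:hermitization}
\mathcal M=\begin{pmatrix}0&I-W/\alpha\\I-W^\tran/\alpha&0\end{pmatrix}.
\end{equation}
Here $\sigma^2\le\kappa/\alpha^2$ and $v^2\le2\kappa/(n\alpha^2)$, so the error is at most $n^{-1/4+o(1)}$. The spectrum of $\mathcal M_{\rm free}$ avoids $(-1/K,1/K)$. Hence $\{\|Q\|<2K\}$ is overwhelming.
\end{proof}

\subsection{Regularization and Gaussian comparison}

\begin{lemma}\label{lem:regular}
Assume that $\inf_n\alpha_n>0$, $\kappa=n^{o(1)}$ and $1\le K=n^{o(1)}$. There is a $C^2$ function $\widetilde Q$ of $g$ that equals $Q$ on the open set $\mathcal E=\{\|Q\|<K\}$ and satisfies
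$$
\|\widetilde Q\|\le CK\,,\qquad\|\partial_h\widetilde Q\|\le n^{-1/2+o(1)}\,,\qquad\|\partial_h\partial_{h'}\widetilde Q\|\le n^{-1+o(1)}\,,
$$
uniformly in $g$ and in the unit vectors $h,h'$.
\end{lemma}

We set $\tilde{\x}=\widetilde Q\one$, $\bar Q=\E\widetilde Q$ and $\bar{\x}=\E\tilde{\x}$. Then
\begin{equation}\label{eq:derivatives}
\|\partial_h\tilde{\x}\|\le n^{o(1)}\,,\qquad\|\partial_h\partial_{h'}\tilde{\x}\|\le n^{-1/2+o(1)}\,.
\end{equation}
We only use this lemma when $\mathcal E$ is overwhelming. All the variables that we integrate have polynomially bounded second moments. An identity valid on $\mathcal E$ can therefore be used under an expectation at a negligible cost.

The next lemma replaces the Normal Comparison Lemma used in \cite{CEN}. It combines Chatterjee's second order Poincar\'e argument \cite{chatterjee} with the comparison of maxima developed in \cite{NPV,koike}, and we claim no novelty for it.

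\begin{lemma}\label{lem:comparison}
Let $\mathcal I\subset[n]$, and let $(F_k)_{k\in\mathcal I}$ be centered $C^2$ functions of $g$. Assume that $\|\nabla F_k\|\le n^{o(1)}$ and $\|\nabla^2F_k\|\le n^{-1/2+o(1)}$, uniformly in $k$ and $g$.
\begin{enumerate}
\item If $\var F_k\le s_n^2$ for all $k$, then w.h.p.\ $\max_k|F_k|\le2s_n\alpha_n^*+n^{-1/10}$.
\item If $\var F_k=1$ for all $k$, $|\mathcal I|=n^{1-o(1)}$ and $\|\Cov F\|=n^{o(1)}$, then for each fixed $t<1$, w.h.p.\ $\max_kF_k>t\alpha_n^*$ and $\min_kF_k<-t\alpha_n^*$.
\end{enumerate}
\end{lemma}

Lemmas \ref{lem:regular} and \ref{lem:comparison} are proved in Appendix \ref{app}.

\section{No feasibility: Proof of Theorem \ref{th:no-feasibility}}\label{sec:no-feasibility}

\subsection{Reductions}
In both parts of the theorem, $\alpha\le\alpha^*$ and $\sqrt\kappa\le\alpha\alpha^*\le2\log n$. In part (1), the third term of $\Lambda$ is at most $10$. Part (1) thus follows from Lemma \ref{lem:resolvent} and from part (2), applied with $\varepsilon/2$.

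Suppose that part (2) fails for some $K=n^{o(1)}$, which we may take larger than one. We work along a subsequence on which $\PP(\F_n\cap\{\|Q\|\le K\})$ is bounded away from zero. By \eqref{eq:kappa}, the least singular value of $I-W/\alpha$ is an $n^{-1/2+o(1)}$-Lipschitz function of $g$. It is at least $1/K$ with probability bounded below. By Gaussian concentration, $\mathcal E=\{\|Q\|<2K\}$ is overwhelming. Apply Lemma \ref{lem:regular} with $2K$, and set
$$
\bs u=\tilde{\x}-\bar{\x}\,,\qquad\sigma_k^2=\E u_k^2\,,\qquad S=\sum_k\sigma_k^2\,.
$$
We shall prove that $\tilde{\x}$ has components of both signs w.h.p., which contradicts (R1).

\subsection{A lower bound on the total variance}

\begin{prop}\label{prop:variance}
With $\Lambda$ defined in \eqref{eq:Lambda}, $\ \|\bar{\x}\|\le(1+o(1))\,\Lambda\sqrt S+o(1)$.
\end{prop}

\begin{proof}
Write $\bar{\x}=\|\bar{\x}\|\vv$ with $\|\vv\|=1$. For $j\ge1$, define
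$$
\bs y_j=\sum_{s_1,\dots,s_j}H_{s_1}^\tran\cdots H_{s_{j-1}}^\tran H_{s_j}\vv\ \wick{g_{s_1}\cdots g_{s_j}}\ .
$$
Thus $\bs y_1=W\vv$ and $\|\bs y_1\|_{L^2}=1$. By \eqref{eq:wick-product}, $W^\tran\bs y_j=\bs y_{j+1}+\bs z_{j-1}$, where $\bs z_{j-1}$ is a sum of $j$ Wick polynomials of degree $j-1$. By \eqref{eq:rows}, $\bs z_0=\vv$. Our test vector is
$$
\bs y=\bs y_1+\frac{\bs y_2}\alpha+\frac{\bs y_3}{\alpha^2}\,.
$$
It is centered, and its coefficients produce the cancellations
$$
(\alpha I-W^\tran)\bs y=-\vv+\bs r\,,\qquad\bs r=\alpha\bs y_1-\frac{\bs z_1}\alpha-\frac{\bs z_2+\bs y_4}{\alpha^2}\,.
$$
The vector $\bs r$ is centered too. On $\mathcal E$, the vector $(\alpha I-W)\tilde{\x}=\alpha\one$ is deterministic. Hence
$$
o(1)=\E\langle\bs y,(\alpha I-W)\tilde{\x}\rangle=-\|\bar{\x}\|+\E\langle\bs r,\bs u\rangle\,.
$$
It remains to show that $\|\bs r\|_{L^2}\le(1+o(1))\Lambda$.

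\emph{The term $\bs y_4$.} For every $j\ge2$,
\begin{equation}\label{eq:chain}
\Cov\big(W_1^\tran\cdots W_{j-1}^\tran W_j\vv\big)\preceq\frac\kappa nI\,.
\end{equation}
For $j=2$ this follows from \eqref{eq:cov} and $\E\|W\vv\|^2=1$. It propagates to larger $j$ because $\E W^\tran W=I$. By \eqref{eq:wick-norm}, $\|\bs y_4\|_{L^2}\le\sqrt{24\kappa}$.

\emph{The term $\bs z_1$.} We have
$$
\bs z_1=T^\tran W\vv+\sum_sH_s^\tran W^\tran H_s\vv\,.
$$
The first term has $L^2$ norm at most $\|T\|\le\sqrt\kappa$. The $i$th coordinate of the second is $\tr W^\tran M_i$, where $M_i=\sum_s(H_s\vv)(H_s\e_i)^\tran$. The matrix with columns $H_s\vv$ has squared spectral norm $\|\Cov(W\vv)\|\le\kappa/n$. The matrix with columns $H_s\e_i$ has Frobenius norm one. So $\|M_i\|_F^2\le\kappa/n$, and \eqref{eq:kappa} yields
$$
\|\bs z_1\|_{L^2}\le\sqrt\kappa+\frac\kappa{\sqrt n}=(1+o(1))\sqrt\kappa\,.
$$

\emph{The term $\bs z_2$.} The decoupled forms of its three terms are
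$$
T^\tran W_1^\tran W_2\vv\,,\qquad\eta(W_1)^\tran W_2\vv\,,\qquad\sum_sH_s^\tran W_1^\tran W_2^\tran H_s\vv\,.
$$
Each has second moment at most $\kappa$. For the first, use \eqref{eq:chain} and $\|T\|_{\hs}\le1$. For the second, use $\|\eta(W_1)\|^2\le\kappa\|W_1\|_{\hs}^2$ and $\E\|W_1\|_{\hs}^2=1$. For the third, \eqref{eq:rows} implies that $\|\sum_sH_s^\tran\bs a_s\|^2\le\sum_s\|\bs a_s\|^2$ for all vectors $\bs a_s$. Its second moment is therefore at most $\E\|W_1^\tran W_2^\tran W_3\vv\|^2\le\kappa$, by \eqref{eq:chain}. Hence $\|\bs z_2\|_{L^2}\le3\sqrt{2\kappa}$.

Since $3\sqrt2+\sqrt{24}<10$, the proof is complete.
\end{proof}

\subsection{From the total variance to a negative component}
On $\mathcal E$ we have $n=\langle\one-W^\tran\one/\alpha,\tilde{\x}\rangle$. By \eqref{eq:cov}, $\E\|W^\tran\one\|^2\le\kappa n$. The Cauchy--Schwarz inequality gives $\|\bar{\x}\|^2+S\ge n^{1-o(1)}$. With Proposition \ref{prop:variance} and \eqref{eq:Lambda}, we obtain, for $n$ large,
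$$
S\ge n^{1-o(1)}\qquad\text{and}\qquad\|\bar{\x}\|^2\le(1-\varepsilon)(\alpha^*)^2S\,.
$$
Consider the set
$$
\mathcal I=\Big\{k\in[n]:\ \bar x_k^2\le\Big(1-\frac\varepsilon2\Big)(\alpha^*)^2\sigma_k^2\quad\text{and}\quad\sigma_k^2\ge\frac{\varepsilon S}{4n}\Big\}\,.
$$
The indices that violate the first condition contribute at most $\frac{1-\varepsilon}{1-\varepsilon/2}S\le(1-\frac\varepsilon2)S$ to $S$. Those that violate the second contribute at most $\varepsilon S/4$. Hence $\sum_{k\in\mathcal I}\sigma_k^2\ge\varepsilon S/4$.

By \eqref{eq:derivatives} and the Poincar\'e inequality, $\|\Cov\tilde{\x}\|\le n^{o(1)}$. It follows that $|\mathcal I|=n^{1-o(1)}$. As $\sigma_k\ge n^{-o(1)}$ on $\mathcal I$, Lemma \ref{lem:comparison}(2) applies to $F_k=u_k/\sigma_k$, with $t=\sqrt{1-\varepsilon/2}$. W.h.p., there are $k,l\in\mathcal I$ with $u_k>|\bar x_k|$ and $u_l<-|\bar x_l|$. Then $\tilde x_k>0>\tilde x_l$, and Theorem \ref{th:no-feasibility} is proved. \qed

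\section{The feedback model: Proof of Theorem \ref{th:feedback}}\label{sec:feedback}

The idea is to confine the vector of row sums to a subspace of dimension about $n/\kappa$. This subspace is then coupled to its complement by a negative feedback loop, with gain $1$ in one direction and $\sqrt\kappa$ in the other. The loop damps the row sums and leaves the constant vector unchanged.

\subsection{Construction}
Let $n$ be large. Let $p$ be the smallest even integer that is at least $n/(\kappa-2)$, and set
$$
m=\frac np\,,\qquad q=n-p-1\,,\qquad\beta=\sqrt{\frac nq}\,,\qquad\w=\frac{\one}{\sqrt n}\,.
$$
Then $m\sim\kappa$, $m\le\kappa-2$ and $\beta=1+\OO(1/m)$. Given a set $\Omega$ of $p/2$ integers in $[1,(n-1)/2]$, the matrix
$$
P_{kl}=\frac2n\sum_{\omega\in\Omega}\cos\frac{2\pi\omega(k-l)}n
$$
is an orthogonal projector of rank $p$, with $P\one=0$ and $P_{kk}=1/m$. If $\Omega$ is chosen uniformly and $k\ne l$, then $mP_{kl}$ is an average of $p/2$ bounded numbers drawn without replacement, and its mean is $\OO(1/n)$. By Hoeffding's inequality, we can fix $\Omega$ such that
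\begin{equation}\label{eq:incoherent}
\max_{k\ne l}|mP_{kl}|\le C\sqrt{\frac{\log n}p}=n^{-1/2+o(1)}.
\end{equation}
Write $P=UU^\tran$, where $U$ is $n\times p$ with orthonormal columns. The projector $R=I-P-\w\w^\tran$ has diagonal entries $\beta^{-2}$.

Let $X\in\mathbb R^{n\times p}$, $\bs\xi\in\mathbb R^p$ and $\bs\zeta'\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries, and set
\begin{equation}\label{eq:A0}
A^0=\sqrt m\,U\big(RX+\w\bs\xi^\tran\big)^\tran-\beta\,RXU^\tran.
\end{equation}
Since $\|A^0\|_F^2=(m+\beta^2)\|RX\|_F^2+m\|\bs\xi\|^2$, the covariance matrix $\Sigma^0$ of $A^0$ has norm at most $m+\beta^2\le\kappa$.

The $k$th rows of the two terms of \eqref{eq:A0} have covariances $I-P$ and $P$. Taking their cross-covariance into account, we find
$$
\Cov\big((A^0)^\tran\e_k\big)=I-\bs r_k\bs p_k^\tran-\bs p_k\bs r_k^\tran\,,\qquad\bs r_k=\beta R\e_k\,,\quad\bs p_k=\sqrt mP\e_k\,,
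$$
where $\bs r_k$ and $\bs p_k$ are orthonormal. We define $A$ by replacing, for each $k$, the component of the $k$th row along $\bs r_k$ by $\zeta_k'$:
\begin{equation}\label{eq:A}
A=A^0+\beta\diag(\bs\zeta)R\,,\qquad\zeta_k=\zeta_k'-\e_k^\tran A^0\bs r_k\sim\mathcal N(0,2)\,.
\end{equation}
Every row of $A$ has law $\mathcal N(0,I_n)$. The covariance matrix of $A$ has the form $(I-\Pi)\Sigma^0(I-\Pi)+\Pi$, where $\Pi$ is an orthogonal projector. Hence $\kappa(A)\le\kappa$.

Up to errors that tend to zero uniformly in $L^2$, the diagonal entries of $A$ are the $\zeta_k'$, and the other entries are those of the first term of \eqref{eq:A0}. In that term, the entries $(i,j)$ and $(k,l)$ have covariance $mP_{ik}(I-P)_{jl}$. By \eqref{eq:incoherent}, the covariances between distinct entries of $A$ tend to zero uniformly.

\begin{remark}
The row sums $W\one=\sqrt m\,U\bs\xi$ have covariance $mP$. By \eqref{eq:incoherent} and the Normal Comparison Lemma \cite[Theorem 4.2.1]{leadbetter}, their minimum has the same Gumbel limit as in the independent case.
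\end{remark}

\subsection{Feasibility}
Set $Y=RX/\sqrt n$, $V=Y^\tran Y$, $E=I-\beta V$ and $\bs b=U\bs\xi/\sqrt p$. Then
$$
W^0:=\frac{A^0}{\sqrt n}=\sqrt m\,UY^\tran-\beta\,YU^\tran+\bs b\w^\tran,
$$
and the ranges of $U$, $Y$ and $\w$ are mutually orthogonal. W.h.p.,
\begin{equation}\label{eq:good}
\|E\|\le\frac C{\sqrt m}\,,\qquad\max_k\sqrt m\,\|Y^\tran\e_k\|\le2\,,
\end{equation}
and $\|\bs b\|\le2$.

\subsubsection*{The solution for $W^0$.}
We have $W^0\one=\sqrt m\,U\bs\xi$, $W^0U=-\beta Y$ and $W^0Y=\sqrt m\,UV$. The equation $\x^0=\one+W^0\x^0/\alpha$ is therefore solved by
\begin{align}
\x^0&=\one+\sqrt m\,(\alpha U-\beta Y)\big(\alpha^2I+\beta\sqrt m\,V\big)^{-1}\bs\xi\nonumber\\
&=\one+\frac1{\alpha^2+\sqrt m}\sum_{j\ge0}\Big(\frac{\sqrt m}{\alpha^2+\sqrt m}\Big)^j\big(\alpha\bs f_j-\bs h_j\big)\,,\label{eq:x0}
\end{align}
where the vectors $\bs f_j=\sqrt m\,UE^j\bs\xi$ and $\bs h_j=\beta\sqrt m\,YE^j\bs\xi$ do not depend on $\alpha$. Condition on a matrix $X$ satisfying \eqref{eq:good}. The components of $\bs f_j$ and $\bs h_j$ are then centered Gaussian variables with standard deviation at most $3\|E\|^j$. Taking conditional expectations and using Markov's inequality, we get
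\begin{equation}\label{eq:series}
\sum_{j\ge1}\big(\|\bs f_j\|_\infty+\|\bs h_j\|_\infty\big)=\OO_P\Big(\sqrt{\frac{\log n}m}\Big)\,,\qquad\sum_{j\ge0}\|\bs h_j\|_4=\OO_P(n^{1/4})\,.
\end{equation}
Let $\hat{\bs\xi}=\bs\xi/\|\bs\xi\|$ and $\bs h=\beta RX\hat{\bs\xi}$. The vector $\bs h$ has law $\mathcal N(0,\beta^2R)$ and is independent of $\bs\xi$. Moreover $\bs h_0=\bs h\,\|\bs\xi\|/\sqrt p$, and $\|\bs\xi\|/\sqrt p\to1$ in probability. For each $k$, the variable $(\bs f_0)_k^2+h_k^2$ has law $\chi_2^2$. A union bound gives
$$
\max_k\big((\bs f_0)_k^2+(\bs h_0)_k^2\big)\le(2+o_P(1))\log n\,.
$$
By \eqref{eq:x0}, \eqref{eq:series} and the Cauchy--Schwarz inequality, uniformly in $\alpha>0$,
\begin{equation}\label{eq:sup}
\|\x^0-\one\|_\infty\le(1+o_P(1))\,\frac{\sqrt{1+\alpha^2}}{\alpha^2+\sqrt m}\ \alpha^*.
\end{equation}

\subsubsection*{From $W^0$ to $W$.}
Let $\vv$ run through an orthonormal eigenbasis of $V$, with $V\vv=s^2\vv$. By \eqref{eq:good}, $s=1+o(1)$. The planes spanned by $(U\vv,Y\vv/s)$ are mutually orthogonal and invariant under $W^0$. On such a plane,
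$$
(\alpha I-W^0)^{-1}=\frac1{\alpha^2+\beta\sqrt m\,s^2}\begin{pmatrix}\alpha&\sqrt m\,s\\-\beta s&\alpha\end{pmatrix}.
$$
On the orthogonal complement of these planes in $\w^\perp$, the matrix $W^0$ vanishes. Finally, $W^0\w=\bs b\in\w^\perp$. Thus $\|(\alpha I-W^0)^{-1}\|\le C$ for all $\alpha\ge\alpha_0$, where $C$ depends only on $\alpha_0$. By \eqref{eq:A},
\begin{equation}\label{eq:W-W0}
\|W-W^0\|=\OO_P\big(\sqrt{(\log n)/n}\big)\,.
\end{equation}
So w.h.p.\ $\|(\alpha I-W)^{-1}\|\le2C$ for all $\alpha\ge\alpha_0$, which is the announced bound on $Q$.

Now $\x-\x^0=(\alpha I-W)^{-1}(W-W^0)\x^0$, and $R\x^0$ involves only the terms $\bs h_j$ of \eqref{eq:x0}. By \eqref{eq:series}, uniformly in $\alpha\ge\alpha_0$,
\begin{equation}\label{eq:x-x0}
\|\x-\x^0\|\le\frac C{\sqrt n}\,\|\bs\zeta\|_4\,\|R\x^0\|_4=\OO_P(m^{-1/2})\,.
\end{equation}
Since $m\sim\kappa$, \eqref{eq:sup} and \eqref{eq:x-x0} show that $\|\x-\one\|_\infty\le(1+\varepsilon)^{-1}+o_P(1)$, uniformly over the $\alpha\ge\alpha_0$ that satisfy \eqref{eq:feedback-condition}. Also $\langle\x^0\rangle=1$, so $\langle\x\rangle=1+o_P(1)$ uniformly. Part (1) follows from (R2).

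\subsection{Stability}
Let $\alpha$ be fixed and $m\gg\log^2n$. By part (1) and (R2), there is w.h.p.\ a unique positive equilibrium. The Jacobian there is a positive multiple of $-(I+\Delta)(I-B)$, where $\Delta=\diag(\x-\one)$. We must show that $zI+(I+\Delta)(I-B)$ is invertible whenever $\mathrm{Re}\,z\ge0$.

\begin{lemma}\label{lem:Delta}
Both $m^{1/4}\|\Delta\|$ and $\sqrt m\,\|Y^\tran\Delta U\|$ tend to zero in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:sup} and \eqref{eq:x-x0}, $\|\Delta\|=\OO_P(\sqrt{(\log n)/m})$. This gives the first claim. For the second, use \eqref{eq:x0} and \eqref{eq:series} to write
$$
\x-\one=\frac{\alpha\bs f_0-\bs h_0}{\alpha^2+\sqrt m}+\bs d+(\x-\x^0)\,,\qquad\|\bs d\|_\infty=\OO_P\Big(\frac{\sqrt{\log n}}m\Big)\,.
$$
The contribution of $\bs d$ tends to zero. So does that of $\x-\x^0$, because $\|\diag(\bs a)U\|_F=\|\bs a\|/\sqrt m$ for every $\bs a$. It remains to prove that $\|Y^\tran\diag(\bs a)U\|\to0$ for $\bs a=\bs f_0$ and for $\bs a=\bs h$. Decompose
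$$
Y=Y\big(I-\hat{\bs\xi}\hat{\bs\xi}^\tran\big)+\frac{\bs h\hat{\bs\xi}^\tran}{\beta\sqrt n}\,.
$$
Given $\bs\xi$, the first term is independent of $\bs a$. For a fixed $n\times p$ matrix $M$, we have $\E\|X^\tran M\|\le2\sqrt p\,\|M\|$. The first term therefore contributes $\OO_P(\|\bs a\|_\infty/\sqrt m)=o_P(1)$.

The second term contributes at most $\|U^\tran(\bs a\circ\bs h)\|/\sqrt n$. The mean of $\bs a\circ\bs h$ is $0$ or $\one$, and $U^\tran\one=0$. Its covariance is $(mP)\circ(\beta^2R)$ or $2(\beta^2R)\circ(\beta^2R)$. Both matrices have norm at most $2\beta^2$, since the entrywise product with a correlation matrix does not increase the norm. This contribution is thus $\OO_P(\sqrt{p/n})=o_P(1)$.
\end{proof}

Let $P_Y$ be the orthogonal projector on the range of $Y$. Set $\lambda=m^{1/4}/\sqrt\beta$ and $D=I+(\lambda-1)P_Y$, so that $\|D\|=\lambda$ and $\|D^{-1}\|=1$. This change of basis makes the feedback loop antisymmetric:
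$$
DW^0D^{-1}=N+\bs b\w^\tran,\qquad N=\beta\lambda\,(UY^\tran-YU^\tran)\,.
$$
Let $B^0=W^0/\alpha+\mu\w\w^\tran$. The matrix $D(zI+I-B^0)D^{-1}$ is block triangular with respect to $\w$ and $\w^\perp$. Its diagonal blocks are $z+1-\mu$ and $(z+1)I-N/\alpha$, and its off-diagonal block has norm at most $2/\alpha$. Its inverse is therefore bounded by a constant depending only on $\alpha$ and $\mu$, uniformly on $\mathrm{Re}\,z\ge0$.

It is now enough to prove that
$$
D\Big(\Delta(I-B^0)-\frac1\alpha(I+\Delta)(W-W^0)\Big)D^{-1}
$$
tends to zero in norm. For the second term, this follows from \eqref{eq:W-W0}. For the first, $(I-B^0)D^{-1}$ is the sum of $-\frac{\beta\lambda}\alpha UY^\tran$ and of a matrix of bounded norm. Hence
$$
\|D\Delta(I-B^0)D^{-1}\|\le C\lambda\|\Delta\|+C\lambda^2\|P_Y\Delta U\|\le Cm^{1/4}\|\Delta\|+C\sqrt m\,\|Y^\tran\Delta U\|\,.
$$
Lemma \ref{lem:Delta} completes the proof of Theorem \ref{th:feedback}. \qed

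\section{The worst threshold: Proof of Theorem \ref{th:feasibility}}\label{sec:feasibility}

\subsection{Mean and fluctuations of the solution}
In this section the fluctuations are still those of \eqref{eq:first-order}, but the correlations shift the mean. Let $\bs Z=W\one$.

Assume that $\alpha\to\infty$, $\gamma=n^{o(1)}$ and $\kappa\le\min(\gamma,\alpha^2)$. By Lemma \ref{lem:resolvent}, $\mathcal E=\{\|Q\|<K\}$ is overwhelming for some constant $K$. We apply Lemma \ref{lem:regular} with this constant.

\begin{prop}\label{prop:expansion}
Under these assumptions:
\begin{enumerate}
\item $\|\bar Q\|\le C$, $\|\bar Q-I\|_{\max}\to0$, and $\langle\x\rangle\to1$ in probability;
\item $\|\bar{\x}-\one-\alpha^{-2}\eta(\bar Q)\bar{\x}\|_\infty\le n^{-1/2+o(1)}$;
\item $\|\x-\bar{\x}-\bs Z/\alpha\|_\infty\le C\alpha^*/\alpha^2+o_P(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $\bs q_k=Q^\tran\e_k-\e_k$. We have $Q-I=WQ/\alpha=QW/\alpha$. On $\mathcal E$, this gives
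\begin{equation}\label{eq:rough}
\|\bs q_k\|\le\frac K\alpha\|W^\tran\e_k\|\,,\qquad\|\x-\one\|\le\frac K\alpha\|\bs Z\|\,.
\end{equation}
The claims follow, since $\E\|W^\tran\e_k\|^2=1$, $\E\|\bs Z\|^2=n$ and $\|\widetilde Q\|\le CK$.

(2) On $\mathcal E$, $\x=\one+W\x/\alpha$ and $\partial_s\x=QH_s\x/\alpha$. Gaussian integration by parts gives, up to negligible terms,
$$
\bar{\x}=\one+\frac1{\alpha^2}\E\big[\eta(\widetilde Q)\tilde{\x}\big]=\one+\frac1{\alpha^2}\eta(\bar Q)\bar{\x}+\frac1{\alpha^2}\E\big[\eta(\widetilde Q-\bar Q)(\tilde{\x}-\bar{\x})\big]\,.
$$
By Lemma \ref{lem:eta}, the last expectation has sup norm at most
$$
\gamma\,\E\big[\|\widetilde Q-\bar Q\|_{\max}\|\tilde{\x}-\bar{\x}\|_\infty\big]\,.
$$
The entries of $\widetilde Q$ are $n^{-1/2+o(1)}$-Lipschitz, and those of $\tilde{\x}$ are $n^{o(1)}$-Lipschitz. By Gaussian concentration, this quantity is at most $n^{-1/2+o(1)}$.

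(3) Let $F_k=\tilde x_k-\bar x_k-Z_k/\alpha$. On $\mathcal E$,
$$
\alpha\,\partial_sF_k=\e_k^\tran H_s(\x-\one)+\bs q_k^\tran H_s(\x-\one)+\bs q_k^\tran H_s\one\,.
$$
Let $\Gamma=\Cov\bs Z$, so that $\tr\Gamma=n$ and $\|\Gamma\|\le\kappa$. By \eqref{eq:rows} and \eqref{eq:kappa},
$$
\frac{\alpha^2}3\|\nabla F_k\|^2\le\frac{\|\x-\one\|^2}n+\frac\kappa n\|\bs q_k\|^2\|\x-\one\|^2+\bs q_k^\tran\Gamma\bs q_k\,.
$$
By \eqref{eq:rough} and the equivalence of Gaussian moments, the expectations of the first two terms on $\mathcal E$ are at most $C/\alpha^2$ and $C\kappa/\alpha^4$. For the third, write
$$
\bs q_k=\frac{W^\tran\e_k}\alpha+\frac{Q^\tran(W^\tran)^2\e_k}{\alpha^2}\,.
$$
We have $\E[\e_k^\tran W\Gamma W^\tran\e_k]=\tr\Gamma/n=1$. By \eqref{eq:wick-norm}, \eqref{eq:rows} and Lemma \ref{lem:eta},
$$
\E\|(W^\tran)^2\e_k\|^2\le\|T^\tran\e_k\|^2+2\,\E\|W_1^\tran W_2^\tran\e_k\|^2\le3\,.
$$
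The expectation of the third term on $\mathcal E$ is thus at most $2/\alpha^2+C\kappa/\alpha^4$. As $\kappa\le\alpha^2$, the Poincar\'e inequality gives $\var F_k\le C/\alpha^4$, up to a negligible term. We conclude with Lemma \ref{lem:comparison}(1).
\end{proof}

\subsection{Feasibility above $\alpha^+$}
Let $\theta=\gamma/\alpha^2$. If $\alpha\ge(1+\varepsilon)\alpha^+$, then $\theta<1/2$, and \eqref{eq:alpha-plus} gives
$$
\frac{\alpha^*}\alpha+\frac\theta{1-\theta}\le\frac1{1+\varepsilon}\,.
$$
Proposition \ref{prop:expansion} applies with $\kappa=\gamma$. Its parts (1) and (2), together with Lemma \ref{lem:eta}, yield
$$
\|\bar{\x}-\one\|_\infty\le(1+o(1))\,\theta\,\big(1+\|\bar{\x}-\one\|_\infty\big)+o(1)\,.
$$
Hence $\|\bar{\x}-\one\|_\infty\le\theta/(1-\theta)+o(1)$. By a union bound, $\|\bs Z\|_\infty\le\alpha^*$ w.h.p. Part (3) then gives
$$
\|\x-\one\|_\infty\le\frac1{1+\varepsilon}+o_P(1)\,.
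$$
Since $\langle\x\rangle\to1$, Theorem \ref{th:feasibility}(1) follows from (R2).

\subsection{The cascade model}
We now make every term of the series $\theta/(1-\theta)=\theta+\theta^2+\cdots$ act against the same species. Let $\gamma\to\infty$, and set
$$
d=\lfloor(\gamma-1)^2\rfloor\,,\qquad L=\Big\lfloor\sqrt{\frac{\log n}{\log d}}\Big\rfloor\,,\qquad\nu=\Big\lfloor\frac n{d^{L+1}\log n}\Big\rfloor\,.
$$
Then $L\to\infty$, $d^{L+1}=n^{o(1)}$ and $\nu=n^{1-o(1)}$. Arrange some of the species into $\nu$ disjoint complete $d$-ary trees of depth $L$. The set $J$ of the remaining species has cardinality $n-o(n)$.

Let $s_k=-1$ if $k$ is a root, and $s_k=1$ otherwise. For each tree vertex $k$ that is not a leaf, and each $j\in J$, set
$$
A_{kj}=\frac{s_k}{\sqrt d}\sum_{l\text{ child of }k}A_{jl}\,.
$$
All the other entries of $A$ are independent $\mathcal N(0,1)$ variables.

The groups $\{A_{kj}\}\cup\{A_{jl}:l\text{ child of }k\}$ are disjoint. They are independent of each other and of the remaining entries. The covariance matrix of a group has norm $2$, and its largest absolute row sum is $1+\sqrt d\le\gamma$. Each row of $A$ has independent standard entries. This is thus a model with $\kappa(A)=2$ and $\gamma(A)\le\gamma$, and Proposition \ref{prop:expansion} applies whenever $\alpha\to\infty$.

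For a tree vertex $k$, formula \eqref{eq:eta} reads
$$
(\eta(\bar Q)\bar{\x})_k=\frac{(\bar Q^\tran\bar{\x})_k}n+\frac{s_k}{\sqrt d}\Big(\frac1n\sum_{j\in J}\bar Q_{jj}\Big)\sum_{l\text{ child of }k}\bar x_l\,,
$$
where the last sum is empty for a leaf. The first term is $\OO(n^{-1/2})$. By Proposition \ref{prop:expansion}(1) and (2),
$$
\bar x_k=1+\frac{s_k\vartheta}d\sum_{l\text{ child of }k}\bar x_l+\OO\big(n^{-1/2+o(1)}\big)\,,\qquad\vartheta:=\frac{\sqrt d}{\alpha^2n}\sum_{j\in J}\bar Q_{jj}\sim\frac\gamma{\alpha^2}\,.
$$
We iterate this relation from the leaves upwards. The errors are multiplied by at most $\sum_{i\le L}\vartheta^i\le d^{L+1}=n^{o(1)}$. Uniformly over the roots,
$$
\bar x_k=1-\sum_{i=1}^L\vartheta^i+o(1)\,.
$$
The variables $Z_k$ of the $\nu$ roots are independent, so their minimum is $-(1+o_P(1))\alpha^*$. By Proposition \ref{prop:expansion}(3),
\begin{equation}\label{eq:min}
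\min_kx_k\le1-\sum_{i=1}^L\vartheta^i-(1+o_P(1))\frac{\alpha^*}\alpha+o_P(1)\,.
\end{equation}
Let $\alpha\le(1-\varepsilon)\alpha^+$ and $\theta_+=\gamma/(\alpha^+)^2<1/2$. For $n$ large, $\vartheta\ge\theta_+/(1-\varepsilon)$, and hence
$$
\sum_{i=1}^L\vartheta^i\ge\frac{1-2^{-L}}{1-\varepsilon}\cdot\frac{\theta_+}{1-\theta_+}\,.
$$
By \eqref{eq:alpha-plus}, the right-hand side of \eqref{eq:min} is at most $1-(1-\varepsilon)^{-1}+o_P(1)$. So $\x$ has a negative component w.h.p. It also has a positive one, since $\langle\x\rangle\to1$. By (R1), Theorem \ref{th:feasibility} is proved. \qed

\appendix

\section{Proofs of Lemmas \ref{lem:regular} and \ref{lem:comparison}}\label{app}

\subsection{Proof of Lemma \ref{lem:regular}: a smooth version of the resolvent}
Fix a smooth function $f:\mathbb R\to\mathbb R$ with $f(y)=1/y$ for $|y|\ge1$. With $\mathcal M$ as in \eqref{eq:hermitization}, let $\widetilde Q$ be the lower left block of $Kf(K\mathcal M)$. Then $\|\widetilde Q\|\le K\|f\|_\infty$. On $\mathcal E$ we have $Kf(K\mathcal M)=\mathcal M^{-1}$, so $\widetilde Q=Q$.

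The function $f'$ and all its derivatives are integrable. Hence $f'(y)=\int e^{ity}\psi(t)\,dt$, where $\psi$ is bounded and rapidly decreasing. For a symmetric matrix $M$,
$$
f(M)=f(0)I+\int\frac{e^{itM}-I}{it}\,\psi(t)\,dt\,.
$$
By Duhamel's formula, the first two derivatives of $M\mapsto e^{itM}$ are bounded by $|t|$ and $t^2$ in spectral norm. The first two derivatives of $M\mapsto f(M)$ are therefore bounded by an absolute constant. The chain rule and \eqref{eq:kappa} give
$$
\|\partial_h\widetilde Q\|\le\frac{CK^2}\alpha\sqrt{\frac\kappa n}\,,\qquad\|\partial_h\partial_{h'}\widetilde Q\|\le\frac{CK^3}{\alpha^2}\,\frac\kappa n\,,
$$
as required. \qed

\subsection{Proof of Lemma \ref{lem:comparison}: comparison of maxima}
Let $Y$ be a centered Gaussian vector, independent of $g$, with the same covariance as $F$. Let $g'$ be an independent copy of $g$, and define
$$
\Gamma_{kl}(g)=\int_0^1\big\langle\E_{g'}\nabla F_k\big(rg+\sqrt{1-r^2}\,g'\big),\nabla F_l(g)\big\rangle\,dr\,.
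$$
The Gaussian covariance identity gives $\E[F_k\phi(F)]=\sum_l\E[\Gamma_{kl}\,\partial_l\phi(F)]$ for smooth Lipschitz $\phi$. In particular, $\E\Gamma_{kl}=\cov(F_k,F_l)$. Each $\Gamma_{kl}$ is $n^{-1/2+o(1)}$-Lipschitz, so
$$
\E\max_{k,l}|\Gamma_{kl}-\E\Gamma_{kl}|\le n^{-1/2+o(1)}.
$$
Let $a\in\mathbb R$, $\delta=n^{-1/10}$ and $b=2\delta^{-1}\log n$. Choose a smooth nondecreasing function $\chi$, equal to $0$ below $a+\delta/2$ and to $1$ above $a+\delta$, with $|\chi'|\le C/\delta$ and $|\chi''|\le C/\delta^2$. The function
$$
\Psi(z)=\chi\Big(\frac1b\log\sum_{k\in\mathcal I}e^{bz_k}\Big)
$$
lies between the indicators of $\{\max z>a+\delta\}$ and $\{\max z>a\}$. It satisfies $\sum_{k,l}|\partial_{kl}\Psi|\le C\delta^{-2}\log n$. With $Y_r=\sqrt r\,F+\sqrt{1-r}\,Y$, integration by parts gives
$$
\frac d{dr}\E\Psi(Y_r)=\frac12\sum_{k,l}\E\big[(\Gamma_{kl}-\E\Gamma_{kl})\,\partial_{kl}\Psi(Y_r)\big]=\OO\big(n^{-3/10+o(1)}\big)\,.
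$$
Consequently, uniformly in $a$,
$$
\PP(\max F>a+\delta)\le\PP(\max Y>a)+o(1)\,,
$$
and the same holds with $F$ and $Y$ exchanged. These bounds also apply to $-F$. Part (1) follows from a union bound for $Y$.

For part (2), let $\lambda=\|\Cov Y\|$. Each row of $\Cov Y$ has at most $\lambda^2\log^2n$ entries larger than $1/\log n$. A greedy selection yields a subset of $\mathcal I$, of size $n^{1-o(1)}$, on which the correlations between distinct coordinates are at most $1/\log n$. By Slepian's lemma, the maximum of $Y$ on this subset stochastically dominates that of a standard equicorrelated vector with correlation $1/\log n$. The latter maximum is $(1+o_P(1))\alpha_n^*$. This proves the claim for $\max F$, and the claim for $\min F$ follows by changing signs. \qed

\end{document}
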